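# Adaptivity, Optimism, and the Clipped Spectrum: A Dimension-Free Regret Bound for Experts and Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponentiated gradient algorithm of Steinhardt and Liang has regret governed by $\log n$ and by the comparator's variation around a sequence of hints. We replace $\log n$ by an entropy integral of the spectrum of the variation matrix, with every eigenvalue clipped at the comparator's own variation. We assume only that each hint is within distance 1 of the loss in operator norm. The algorithm needs no tuning, and its bound holds for all comparators and all horizons at once. Up to a constant factor, the bound is never worse than the per-expert bound of Chen, Luo and Wei, and it can be $O(1)$ where theirs is of order $\log n$. For experts, and for commuting hint errors, it has two terms, and we show that neither can be improved beyond a constant factor. For general matrices there is a further overhead, doubly logarithmic in the horizon, which our lower bounds do not match.

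## 1. Introduction

Multiplicative weights methods perform better when the losses are predictable. We study this effect on the set $\mathcal S=\{W\succeq0:\operatorname{tr}W=1\}$ of real symmetric $n\times n$ matrices, with $n\ge2$. In round $t$ the learner receives a symmetric hint $M_t$, plays $W_t\in\mathcal S$, and observes a symmetric loss $Z_t$. Write $\langle A,B\rangle=\operatorname{tr}(AB)$ and

$$\operatorname{Regret}(U)=\sum_{t=1}^T\langle W_t-U,Z_t\rangle,\qquad D_t=Z_t-M_t,\qquad V=\sum_{t=1}^TD_t^2 .$$

**Throughout, we assume that the residuals satisfy $\|D_t\|\le1$ in operator norm.** Learning from experts is the case of diagonal losses and hints.

Steinhardt & Liang (2014, Propositions 3.3 and 4.1) showed that a corrected exponentiated gradient update with a small enough step size $\eta$ achieves

$$\operatorname{Regret}(U)\le\frac{\log n}{\eta}+\eta\langle U,V\rangle. \tag{1}$$

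For $M_t=Z_{t-1}$, the quantity $\langle U,V\rangle$ is the path length of the comparator. The strength of (1) is that all other directions may vary as much as they like.

The best $\eta$ in (1) depends on $U$. For experts, Chen, Luo & Wei (2021, Section 3.1) removed the need to know it. Their result gives, for all comparators at once,

$$\operatorname{Regret}(U)=O\big(r\sqrt{\log(nr)}+\log n\big),\qquad r=2+\sqrt{\langle U,V\rangle}. \tag{2}$$

To our knowledge, this is the best known bound in terms of a single expert's variation.

The $\log n$ in (1) and (2) charges for every direction, including those that are predicted almost perfectly. We show that the direction with the $i$-th largest variation $\lambda_i$ need only be charged

$$\frac1i\left(\frac{\min(r,\sqrt{\lambda_i})}{\sqrt{\log(i+1)}}+\min(1,\sqrt{\lambda_i})\right). \tag{3}$$

Our contributions are as follows.

- We give a tuning-free algorithm for experts whose regret is at most a constant times the sum of the charges (3), plus $O(r\sqrt{\log r})$. The same holds for matrices, up to a doubly logarithmic overhead (Theorem 2.1).
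- We show that the sum of the charges is necessary for every spectrum and every $r$, even when both are known. The term $r\sqrt{\log r}$ is also necessary (Propositions 2.2 and 2.3).
- We introduce a preconditioned entropy regularizer, which lets the learner pay for a very volatile direction almost as if its variation were only $r^2$. This is what clips the spectrum.

**Related work.** Variance and path-length bounds go back to Hazan & Kale (2010) and Chiang et al. (2012), and general hints to Rakhlin & Sridharan (2013). Quantile and relative-entropy bounds reduce $\log n$ when many experts are good (Chaudhuri et al., 2009; Koolen & van Erven, 2015; Chen et al., 2021; Freund et al., 2026). Gong et al. (2025) prove such a bound for matrices. With a uniform prior, these bounds still pay $\log n$ against a single expert or a rank-one comparator. Hazan et al. (2016) remove $n$ when the loss vectors span a low-dimensional space, which we do not assume.

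In probability, sorted variances determine the expected maximum of independent Gaussians (see van Handel, 2017). Matrix concentration inequalities can also replace $n$ by a trace-based intrinsic dimension (Minsker, 2017; Martinez-Taboada & Ramdas, 2026).

We borrow several tools. The quadratic correction and its Golden–Thompson analysis are due to Steinhardt & Liang. The shifted entropy appears in Shao et al. (2022), and its conjugate in Minsker (2017). Our trimming rule and its determinant bound adapt online PCA (Boutsidis et al., 2015; Karnin & Liberty, 2015). We split residuals across scales by chaining (Dudley, 1967; Talagrand, 2005), which Cesa-Bianchi & Lugosi (1999) used for individual sequences. The last step is the master algorithm of Chen et al. (2021).

**Notation.** We write $\lesssim$ for inequality up to a universal constant, $\|\cdot\|_F$ for the Frobenius norm, and $A_+$ for the positive part of $A$. Logarithms are natural.

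## 2. The Clipped Spectrum

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $V$. For $\sigma>0$ and $r\ge1$, define

$$N(\sigma)=\#\{i:\lambda_i>\sigma^2\},\qquad h(\sigma)=\log(1+N(\sigma)),$$

$$\Lambda_r=\int_0^r\sqrt{h(\sigma)}\,d\sigma+\int_0^1h(\sigma)\,d\sigma .$$

Since $N(\sigma)\ge i$ exactly when $\sigma<\sqrt{\lambda_i}$,

$$\Lambda_r=\sum_{i=1}^n\min(r,\sqrt{\lambda_i})\big(\sqrt{\log(i+1)}-\sqrt{\log i}\big)+\sum_{i=1}^n\min(1,\sqrt{\lambda_i})\log(1+1/i). \tag{4}$$

This is within a factor of 4 of the sum of the charges (3). It depends only on the clipped eigenvalues $\min(\lambda_i,r^2)$.

The overhead in the matrix case involves two more quantities:

$$L_*=\begin{cases}1&\text{if }D_1,\dots,D_T\text{ commute},\\ \log(3+\lambda_1)&\text{otherwise},\end{cases}\qquad d_r=1+\sum_{i=1}^n\min(1,\lambda_i/r^2).$$

**Theorem 2.1.** *There is a deterministic algorithm, with no parameters to tune, that has the following guarantee. For every $T$, every sequence with $\|D_t\|\le1$, and every $U\in\mathcal S$,*

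$$\operatorname{Regret}(U)\lesssim\Lambda_r+r\sqrt{\log(rL)}+\log L, \tag{5}$$

*where $r=2+\sqrt{\langle U,V\rangle}$ and $L=\min(L_*,d_r)$. In particular, for experts or commuting residuals,*

$$\operatorname{Regret}(U)\lesssim\Lambda_r+r\sqrt{\log r}. \tag{6}$$

**Comparison.** We have $h\le\log(n+1)$ and $L\le n+1$, so (5) implies (2), for matrices as well as experts. We also always have $\log L\le\log\log(3+T)$.

The gain over (2) can be large. If at most $K$ eigenvalues exceed $v$, then

$$\Lambda_r\lesssim r\sqrt{\log(K+1)}+\log(K+1)+\sqrt{v\log n}+\min(1,\sqrt v)\log n,$$

so $\log n$ no longer multiplies the comparator's variation. The learner need not know $K$, $v$, or which directions are volatile.

For a second example, let expert 1 have arbitrary variation and let expert $i\ge2$ have variation at most $\log^{-3}(i+1)$. Against every expert but the first, (6) is $O(1)$, uniformly in $n$ and $T$, while (2) is of order $\log n$. Here $\lambda_1$ can be as large as $T$, and even $d_r$ can be of order $n/\log^3n$.

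**Path length and variance.** Suppose $\|Z_t\|\le\frac12$, and take $M_1=0$. With $M_t=Z_{t-1}$, the matrix $V$ is the path length. With $M_t$ the average of $Z_1,\dots,Z_{t-1}$, we have $\sum_t(Z_t-\bar Z)^2=\sum_{t\ge2}\frac{t-1}tD_t^2$, where $\bar Z$ is the average of all the losses. Hence $V\preceq Z_1^2+2\sum_t(Z_t-\bar Z)^2$, and Theorem 2.1 gives a variance bound too.

**Optimality.** The next two results show that both terms of (6) are needed. They are proved in Appendix B. For randomized learners they refer to expected regret.

**Proposition 2.2.** *Fix $r\ge1$ and numbers $\lambda_1\ge\dots\ge\lambda_n\ge0$, and define $\Lambda_r$ from them. For every learner, even one that knows these numbers, there is a finite sequence of diagonal losses with $\|Z_t\|\le1$ and $M_t=0$ such that:*

- *the $i$-th largest eigenvalue of $V$ is at most $\min(\lambda_i,r^2)$ for every $i$, and*
- *the regret against some expert is $\gtrsim\Lambda_r$.*

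**Proposition 2.3.** *Let $T$ be sufficiently large. Consider sequences with $M_t=0$ in which expert 1 has losses in $[-1,1]$ and all other experts have loss 0. If a learner's regret against expert 2 is at most $T^{1/4}$ on every such sequence, then its regret against expert 1 is $\gtrsim\sqrt{T\log T}$ on one of them.*

Proposition 2.3 is a version of the trade-off of Even-Dar et al. (2008). On its sequences $\Lambda_r\le r+1$, expert 2 has $r=2$, and expert 1 has $r\le2+\sqrt T$. So the last term of (6) cannot be replaced by a function of $r$ that is $o(r\sqrt{\log r})$.

## 3. Optimism with Several Entropies

We will split each residual into pieces and give each piece its own regularizer. For $a>0$ and $G\succeq I$, define

$$f_a(x)=(x+a)\log(1+x/a)-x,\qquad\psi_{a,G}(W)=\operatorname{tr}f_a(G^{1/2}WG^{1/2}).$$

This function is convex and differentiable on a neighborhood of $\mathcal S$. Let $B_{a,G}$ be its Bregman divergence, and write $\|X\|_G=\|G^{-1/2}XG^{-1/2}\|_F$. The following lemma is proved in Appendix A.

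**Lemma 3.1.** *Let $W,W'\in\mathcal S$.*

*(a) $\psi_{a,G}(W)$ is non-decreasing in $G$. With $g=\langle W,G\rangle$, it satisfies $0\le\psi_{a,G}(W)\le g\log(1+g/a)$.*

*(b) If $X$ is symmetric, $\beta>0$ and $2\|X\|\le\beta$, then*

$$\langle W-W',X\rangle\le\beta B_{a,G}(W',W)+\frac{\langle W',X^2\rangle+a\|X\|_G^2}{\beta}.$$

The shift $a$ replaces $\log n$ by roughly $\log(1/a)$, at the price of the error $a\|X\|_G^2$. The preconditioner $G$ shrinks this error, and it is cheap as long as $\langle U,G\rangle$ stays bounded.

---

**Algorithm 1** Optimistic Updates with Several Entropies

Given: shifts $a_j>0$. Start with $\beta_{0,j}=0$ and $G_{0,j}=I$.

For $t=1,2,\dots$:

1. Choose weights $\beta_{t,j}\ge\beta_{t-1,j}$, finitely many of them nonzero, and matrices $G_{t,j}\succeq G_{t-1,j}$. Let $\Psi_t=\sum_j\beta_{t,j}\psi_{a_j,G_{t,j}}$.
2. Play a minimizer $W_t$ over $\mathcal S$ of $O_t(W)=\langle W,M_t+\sum_{s<t}(Z_s+A_s)\rangle+\Psi_t(W)$.
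3. Observe $Z_t$. Split $D_t=E_t+\sum_jX_{t,j}$ into symmetric matrices with $2\|X_{t,j}\|\le\beta_{t,j}$.
4. Set $A_t=\sum_jX_{t,j}^2/\beta_{t,j}$, where $0/0=0$.

---

We say that $X_{t,j}$ is *assigned* to index $j$, and that anything placed in $E_t$ is *skipped*.

**Theorem 3.2.** *For every $U\in\mathcal S$, Algorithm 1 satisfies*

$$\operatorname{Regret}(U)\le\Psi_T(U)+\sum_{t,j}\frac{\langle U,X_{t,j}^2\rangle+a_j\|X_{t,j}\|_{G_{t,j}}^2}{\beta_{t,j}}+2\sum_t\|E_t\|. \tag{7}$$

*Proof.* Let $F_0=0$ and $F_t(W)=\langle W,\sum_{s\le t}(Z_s+A_s)\rangle+\Psi_t(W)$. Lemma 3.1(a) gives $\Psi_t\ge\Psi_{t-1}$ on $\mathcal S$, so $O_t(W_t)\ge\min_{\mathcal S}F_{t-1}+\langle W_t,M_t\rangle$. For $W\in\mathcal S$, first-order optimality of $W_t$ and then Lemma 3.1(b) give

$$\begin{aligned}F_t(W)&\ge O_t(W_t)+\sum_j\beta_{t,j}B_{a_j,G_{t,j}}(W,W_t)+\langle W,D_t+A_t\rangle\\&\ge\min_{\mathcal S}F_{t-1}+\langle W_t,Z_t\rangle-\sum_j\frac{a_j\|X_{t,j}\|^2_{G_{t,j}}}{\beta_{t,j}}-2\|E_t\|.\end{aligned}$$

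Minimize over $W$, sum over $t$, and use $\min_{\mathcal S}F_T\le F_T(U)$. $\square$

By the triangle inequality for $\|E_t\|$, we may design separate families of indices for separate parts of $D_t$ and add their contributions to (7). We call such a contribution the *cost* of the family. Every family below uses the shifts

$$a_j=\exp(-2^{j+1}),\qquad j=0,1,2,\dots$$

## 4. Splitting the Residuals

In this section we fix a radius $\tau\ge1$ and compete with comparators satisfying $\langle U,V\rangle\le\tau^2$. We first trim the residuals so that their variation is $O(\tau^2)$ in every direction. One family of indices, the *chain*, handles the trimmed part. Another, the *ladder*, handles the rest.

### 4.1. Trimming

---

**Algorithm 2** Trim($\sigma$)

Start with $C_0=0$. Let $Q_t$ be the spectral projection of $C_t$ onto $[0,2\sigma^2]$, and let $P_t=I-Q_t$.

On receiving a symmetric matrix $R_t$:

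1. Form $R_t'$ by setting to zero the eigenvalues of $R_t$ of modulus above $\sqrt2\sigma$.
2. Output $Y_t=Q_{t-1}R_t'Q_{t-1}$.
3. Set $C_t=C_{t-1}+Q_{t-1}(R_t')^2Q_{t-1}$.

---

A direction that enters the range of $P_t$ stays there, and we call it *frozen*. The following lemma is proved in Appendix B.

**Lemma 4.1.** *Let $V^R=\sum_{t\le T}R_t^2$, and let $N^R(x)$ count its eigenvalues above $x^2$. Let $\ell=\operatorname{rank}P_T$. The projections $P_t$ are non-decreasing, and:*

*(a) $\|Y_t\|\le\min(\|R_t\|,\sqrt2\sigma)$ and $\sum_tY_t^2\preceq C_T\preceq4\sigma^2I$.*

*(b) $\sum_t\|R_t-Y_t\|_F^2\le12\operatorname{tr}(V^R-\sigma^2I)_+$.*

*(c) If $\|R_t\|\le\sigma$ for all $t$, then $\ell\le N^R(\sigma)\log_2(1+\|V^R\|/\sigma^2)$. Moreover, for every $x>0$, the matrix $C_T$ has at most $\ell+N^R(x)$ eigenvalues above $x^2$.*

### 4.2. The Chain

The chain receives symmetric matrices $Y_t$ with $\|Y_t\|\le1$. Put

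$$V_t^Y=\sum_{s\le t}Y_s^2,\qquad H_t(\sigma)=\log\big(1+\sigma^{-2}\operatorname{tr}(V_t^Y-\sigma^2I)_+\big).$$

Let $J\ge1$ be the least integer with $2^J-1\ge\log n$. For $0\le j\le J$, let $\sigma_{t,j}$ be the smallest $\sigma\in\{2^m:m\in\mathbb Z\}$ with $H_t(\sigma)\le2^j-1$. While $V_t^Y=0$, including at $t=0$, set $\sigma_{t,j}=0$ and take all the matrices below to be zero.

The scales $\sigma_{t,j}$ are non-decreasing in $t$ and non-increasing in $j$. An *epoch* of level $j$ is a maximal interval of rounds on which $\sigma_{t,j}$ is constant.

For $j<J$, run a fresh copy of Trim($\sigma_{t,j}$) on the inputs $Y_t$ in each epoch, and call its outputs $Y_{t,j}$. Set $Y_{t,J}=0$. For $j<J$, define

$$\Delta_{t,j}=Y_{t,j}-Y_{t,j+1},\qquad\beta_{t,j}=6\min(1,\sigma_{t-1,j})+2^{-j/2}\sigma_{t-1,j},\qquad G_{t,j}=I.$$

Assign $\Delta_{t,j}$ to index $j$ if $\sigma_{t,j}=\sigma_{t-1,j}$, and skip it otherwise.

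**Proposition 4.2.** *This is a valid splitting of $Y_t$ for Algorithm 1. For every $U\in\mathcal S$, its cost is*

$$\lesssim\int_0^\infty\sqrt{H_T(\sigma)}\,d\sigma+\int_0^1H_T(\sigma)\,d\sigma .$$

*Proof.* Apply Lemma 4.1 in each epoch. The squared scales of the epochs up to time $t$ sum to at most $\frac43\sigma_{t,j}^2$, so

$$\sum_{s\le t}Y_{s,j}^2\preceq\tfrac{16}3\sigma_{t,j}^2I,\qquad\sum_{s\le t}\|Y_s-Y_{s,j}\|_F^2\le16e^{2^j-1}\sigma_{t,j}^2. \tag{8}$$

These bounds also hold for $j=J$, because $\operatorname{tr}V_t^Y\le(n+e^{2^J-1})\sigma_{t,J}^2$ and $n\le e^{2^J-1}$.

At level 0 the right side of Lemma 4.1(b) vanishes. Hence $Y_{t,0}=Y_t$ and $\sum_j\Delta_{t,j}=Y_t$. Lemma 4.1(a) gives $\|\Delta_{t,j}\|\le3\min(1,\sigma_{t,j})$, so the splitting is valid.

Using (8) at levels $j$ and $j+1$, together with $(A-B)^2\preceq2A^2+2B^2$, we get

$$\sum_{s\le t}\big(\langle U,\Delta_{s,j}^2\rangle+a_j\|\Delta_{s,j}\|_F^2\big)\le\big(\tfrac{64}3+32(e^{-2}+e^{-1})\big)\sigma_{t,j}^2\le40\sigma_{t,j}^2 .$$

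An epoch of level $j$ with scale $\sigma$ therefore contributes at most $40\cdot2^{j/2}\sigma$ to the middle term of (7). It contains one skip, which contributes at most $6\sigma$. By Lemma 3.1(a), the regularizer of level $j$ contributes at most $3\cdot2^j\beta_{T,j}$. Writing $\sigma_j=\sigma_{T,j}$ and summing over epochs, the total cost is

$$\lesssim\sum_{j<J}\big(2^{j/2}\sigma_j+2^j\min(1,\sigma_j)\big).$$

We claim that $H_T(\sigma)\ge2^{j-1}$ whenever $0<\sigma\le\sigma_j/4$. For $j\ge1$, this follows from $H_T(\sigma_j/2)>2^j-1$. For $j=0$, minimality gives $\|V_T^Y\|>\sigma_0^2/4$, so $H_T(\sigma)\ge\log4$. Summing a geometric series inside the integral now yields

$$\sum_j2^{j/2}\sigma_j=4\int_0^\infty\sum_j2^{j/2}\mathbf 1\{\sigma\le\sigma_j/4\}\,d\sigma\lesssim\int_0^\infty\sqrt{H_T(\sigma)}\,d\sigma .$$

The same argument on $(0,1)$ gives $\sum_j2^j\min(1,\sigma_j)\lesssim\int_0^1H_T(\sigma)\,d\sigma$. $\square$

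### 4.3. The Ladder

The ladder receives symmetric matrices $X_t$ with $\|X_t\|\le2$. It also receives preconditioners $I=G_1\preceq G_2\preceq\cdots$, where $G_t$ is known before round $t$. Put

$$b_t=\tau^{-2}\sum_{s\le t}\|X_s\|_{G_s}^2,\qquad k_t=\min\{k\ge0:a_kb_t\le1\}.$$

In round $t$, every index $k$ uses the preconditioner $G_t$. Its weight is $4+\tau2^{-k/2}$ if $k\le k_{t-1}$, and 0 otherwise. Assign $X_t$ to index $k_t$ if $k_t=k_{t-1}$, and skip it otherwise. These choices meet the requirements of Algorithm 1.

**Proposition 4.3.** *If $\sum_t\langle U,X_t^2\rangle\le10\tau^2$ and $\langle U,G_T\rangle\le11$, then the cost of the ladder is*

$$\lesssim\tau\sqrt{\log(3+b_T)}+\log(3+b_T).$$

*Proof.* Consider an index $k\le k_T$. By Lemma 3.1(a), its regularizer contributes at most

$$(4+\tau2^{-k/2})\cdot11\log(1+11/a_k)\lesssim2^k+\tau2^{k/2}.$$

In the last round $t$ assigned to it, we have $a_kb_t\le1$. Its share of the middle term of (7) is thus at most $11\tau^2/(\tau2^{-k/2})=11\tau2^{k/2}$.

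There are at most $k_T$ skips, each costing at most 4. The total is therefore $\lesssim2^{k_T}+\tau2^{k_T/2}$. By minimality, either $k_T=0$ or $2^{k_T}<\log b_T$. $\square$

### 4.4. Regret for a Known Radius

We now define two instances of Algorithm 1.

**Learner $\mathcal A(\tau)$** runs Trim($\tau$) on the residuals $D_t$, obtaining $Y_t$, $P_t$ and $Q_t$. It sends $Y_t$ to a chain. It sends $X_t=D_t-Y_t$ to a ladder with

$$G_t=I+\tau^{-2}\sum_{s<t}P_{s-1}D_s^2P_{s-1}.$$

**Learner $\mathcal A'(\tau)$** sends all of $D_t$ to a ladder with $G_t=I+\tau^{-2}\sum_{s<t}D_s^2$.

**Proposition 4.4.** *Let $\tau\ge1$ and $\langle U,V\rangle\le\tau^2$. Then*

$$\begin{aligned}\operatorname{Regret}(U)&\lesssim\Lambda_\tau+\tau\sqrt{\log(2L_*)}+\log L_*&&\text{for }\mathcal A(\tau),\\\operatorname{Regret}(U)&\lesssim\tau\sqrt{\log(2d_\tau)}+\log d_\tau&&\text{for }\mathcal A'(\tau).\end{aligned}$$

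*Proof.* For both learners, $\Gamma_t=G_{t+1}-G_t$ satisfies $0\preceq\Gamma_t\preceq I$. Lemma A.1 gives

$$\sum_t\operatorname{tr}(G_t^{-1}\Gamma_t)\le2\log\det G_{T+1},\qquad\sum_t\operatorname{tr}(G_t^{-2}\Gamma_t)\le2\operatorname{tr}(I-G_{T+1}^{-1}). \tag{9}$$

By Cauchy–Schwarz, $\|X\|_G^2=\operatorname{tr}(G^{-1}XG^{-1}X)\le\operatorname{tr}(G^{-2}X^2)$. Hence

$$X_t^2=\tau^2\Gamma_t\ \text{ for all }t\quad\Longrightarrow\quad b_T\le2\operatorname{tr}(I-G_{T+1}^{-1}). \tag{10}$$

For $\mathcal A'(\tau)$, this gives $b_T\le2\sum_i\lambda_i/(\lambda_i+\tau^2)\le2d_\tau$. Since $\langle U,G_T\rangle\le2$, Proposition 4.3 proves the second bound.

Now consider $\mathcal A(\tau)$, and let $\ell=\operatorname{rank}P_T$. As $\|D_t\|\le1\le\tau$, step 1 of Trim($\tau$) changes nothing. Thus

$$C_T=\sum_tQ_{t-1}D_t^2Q_{t-1},\qquad X_t=P_{t-1}D_t+Q_{t-1}D_tP_{t-1}.$$

*The chain.* We have $V_T^Y\preceq C_T\preceq4\tau^2I$, so $H_T(\sigma)=0$ for $\sigma\ge2\tau$. For $\sigma<2\tau$, Lemma 4.1(c) gives

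$$H_T(\sigma)\le\log\frac{4\tau^2(1+\ell+N(\sigma))}{\sigma^2}\le h(\sigma)+\log(1+\ell)+2\log\frac{2\tau}\sigma .$$

Since $h$ is non-increasing, $\int_0^{2\tau}\sqrt h\le2\int_0^\tau\sqrt h$. By Proposition 4.2, the chain costs

$$\lesssim\Lambda_\tau+\tau\sqrt{\log(2+\ell)}+\log(2+\ell).$$

*The ladder.* We have $\sum_tX_t^2\preceq2V+2C_T$. Since $PD^2P\preceq2D^2+2QD^2Q$ when $P=I-Q$, we also have $\tau^2(G_T-I)\preceq2V+2C_T$. Finally $\langle U,2V+2C_T\rangle\le10\tau^2$, so Proposition 4.3 applies.

*Bounds on $\ell$ and $b_T$.* Lemma 4.1(c) gives $\ell\le2N(\tau)\log(3+\lambda_1)$. The formula for $X_t$, together with $G_t\succeq I$, gives

$$\|X_t\|_{G_t}^2\le4\|G_t^{-1/2}P_{t-1}D_t\|_F^2=4\tau^2\operatorname{tr}(G_t^{-1}\Gamma_t).$$

The matrix $G_{T+1}-I$ is supported on the range of $P_T$ and has trace at most $\operatorname{tr}(P_TV)\le\ell\lambda_1$. By (9) and concavity of the logarithm, $b_T\le8\ell\log(1+\lambda_1)$.

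If the residuals commute, then $C_t$ and $P_t$ are diagonal in a common eigenbasis of the $D_t$. Every frozen coordinate has variation above $2\tau^2$, so $\ell\le N(\tau)$. Also $X_t=P_{t-1}D_t$, so (10) gives $b_T\le2\ell$.

In both cases, $\log(2+\ell)$ and $\log(3+b_T)$ are $\lesssim h(\tau)+\log(2L_*)$. Add the two costs and use $\tau\sqrt{h(\tau)}+h(\tau)\le\Lambda_\tau$. $\square$

## 5. Adapting to the Radius

To remove $\tau$, we combine learners with different radii. The next lemma is a form of the master algorithm of Chen et al. (2021). We include a proof because we use countably many learners.

**Lemma 5.1.** *Consider countably many learners $\alpha$, with rates $\kappa_\alpha\in(0,\frac12]$ and weights $\pi_\alpha>0$ such that $\sum_\alpha\pi_\alpha/\kappa_\alpha<\infty$. Run learner $\alpha$ on the losses $\frac12(Z_t+\kappa_\alpha D_t^2)$ with hints $\frac12M_t$, and let $\operatorname{Regret}^\alpha$ be its regret on that sequence. There is an algorithm such that, for all $T$, $\alpha$ and $U\in\mathcal S$,*

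$$\operatorname{Regret}(U)\le2\operatorname{Regret}^\alpha(U)+\kappa_\alpha\langle U,V\rangle+\frac{\log(1/\pi_\alpha)}{\kappa_\alpha}+\sum_{\gamma}\frac{\pi_\gamma}{\kappa_\gamma}.$$

*Proof.* Let learner $\alpha$ play $W_t^\alpha$, and define

$$m_{t,\alpha}=\langle W_t^\alpha,M_t\rangle,\qquad x_{t,\alpha}=\langle W_t^\alpha,D_t\rangle,\qquad c_{t,\alpha}=\sum_{s\le t}(m_{s,\alpha}+x_{s,\alpha}+\kappa_\alpha x_{s,\alpha}^2).$$

Play $W_t=\sum_\alpha p_{t,\alpha}W_t^\alpha$, where

$$p_{t,\alpha}=\pi_\alpha\exp\big(\kappa_\alpha(\mu_t-c_{t-1,\alpha}-m_{t,\alpha})\big)$$

and $\mu_t$ makes these weights sum to 1. Such a $\mu_t$ exists: $c_{t-1,\alpha}+m_{t,\alpha}$ is bounded in $\alpha$, so the sum increases continuously from 0 to $\infty$ as a function of $\mu_t$. Put

$$\Phi_t=\sup_\mu\Big[\mu-\sum_\alpha\frac{\pi_\alpha}{\kappa_\alpha}e^{\kappa_\alpha(\mu-c_{t,\alpha})}\Big],\qquad\phi_t=\mu_t-\sum_\alpha\frac{p_{t,\alpha}}{\kappa_\alpha}.$$

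Take $\mu=\mu_t$ and use $e^{-y-y^2}\le1-y$ for $|y|\le\frac12$. This gives $\Phi_t\ge\phi_t+\sum_\alpha p_{t,\alpha}x_{t,\alpha}$. Next, $e^y\ge1+y$ with $y=\kappa_\alpha(\mu-\mu_t+m_{t,\alpha})$ gives $\Phi_{t-1}\le\phi_t-\sum_\alpha p_{t,\alpha}m_{t,\alpha}$. Hence

$$\langle W_t,Z_t\rangle\le\Phi_t-\Phi_{t-1}.$$

Taking $\mu=0$ shows $\Phi_0\ge-\sum_\gamma\pi_\gamma/\kappa_\gamma$. Keeping only the term $\alpha$ shows $\Phi_T\le c_{T,\alpha}+\log(1/\pi_\alpha)/\kappa_\alpha$. Finally $x_{t,\alpha}^2\le\langle W_t^\alpha,D_t^2\rangle$, so

$$c_{T,\alpha}\le\sum_t\langle U,Z_t\rangle+\kappa_\alpha\langle U,V\rangle+2\operatorname{Regret}^\alpha(U).\qquad\square$$

*Proof of Theorem 2.1.* Apply Lemma 5.1 to the learners $\mathcal A(2^k)$ and $\mathcal A'(2^k)$ for $k\ge1$. Give both the rate $\kappa=\sqrt k\,2^{-k}$ and the weight $\pi=4^{-k}$. Then $\sum_\gamma\pi_\gamma/\kappa_\gamma\le2$.

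Each learner sees the residuals $\frac12(D_t+\kappa D_t^2)$. Their squares are at most $D_t^2$, and they commute if the $D_t$ do. The eigenvalues of their variation are therefore at most those of $V$. So Proposition 4.4 holds with $\Lambda_\tau$, $L_*$ and $d_\tau$ computed from the original sequence.

Given $U$, choose $k$ with $r\le2^k<2r$. Then $\langle U,V\rangle\le4^k$, $\Lambda_{2^k}\le2\Lambda_r$ and $d_{2^k}\le d_r$. Compare with $\mathcal A(2^k)$ if $L=L_*$, and with $\mathcal A'(2^k)$ otherwise. The remaining terms in Lemma 5.1 are $\lesssim2^k\sqrt k\lesssim r\sqrt{\log r}$. This proves (5). $\square$

## 6. Discussion

For experts, Theorem 2.1 and Proposition 2.2 identify the quantity that should replace $\log n$ in (1), up to a constant factor. For non-commuting residuals, the terms in $\log L$ are absorbed into (6) whenever $L$ is at most a fixed power of $r(1+N(r))$. We do not know whether they can always be removed.

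We have not optimized constants or running time. Each base learner solves a convex program in every round. The horizon-free algorithm uses countably many base learners. If $T$ is known, the $O(\log T)$ learners with $2^k<2(2+\sqrt T)$ give the same bound.

Theorem 2.1 does not itself give a relative-entropy bound for mixed comparators. However, Lemma 5.1 accepts arbitrary learners, so learners with such guarantees can be added to the pool.

# Appendix

Appendix A proves the matrix inequalities used in Sections 3 and 4. Appendix B proves the trimming lemma and the two lower bounds.

## A. Matrix Inequalities

We use two standard facts. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$. The Fenchel–Young inequality for the von Neumann entropy states that $\langle P,B\rangle\le\operatorname{tr}(P\log P-P)+\operatorname{tr}e^B$ for $P\succ0$ and symmetric $B$.

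*Proof of Lemma 3.1.* (a) The matrices $G^{1/2}WG^{1/2}$ and $W^{1/2}GW^{1/2}$ have the same eigenvalues. These are non-negative, non-decreasing in $G$, and sum to $g$. On $[0,\infty)$, the function $f_a$ is increasing and satisfies $0\le f_a(x)\le x\log(1+x/a)$. Both claims follow.

(b) Put

$$P=G^{1/2}WG^{1/2}+aI,\qquad P'=G^{1/2}W'G^{1/2}+aI,\qquad K=\beta^{-1}G^{-1/2}XG^{-1/2}.$$

Then $\|K\|\le\frac12$. The function $\psi_{a,G}(W)$ differs from $\operatorname{tr}(P\log P-P)$ by an affine function of $W$, so

$$B_{a,G}(W',W)=\operatorname{tr}\big(P'(\log P'-\log P)-P'+P\big).$$

Apply Fenchel–Young to $P'$ and $\log P-K-K^2$. Then apply Golden–Thompson and $e^{-K-K^2}\preceq I-K$:

$$-\langle P',K+K^2\rangle\le B_{a,G}(W',W)-\operatorname{tr}P+\operatorname{tr}e^{\log P-K-K^2}\le B_{a,G}(W',W)-\langle P,K\rangle .$$

To finish, note that $\beta\langle P-P',K\rangle=\langle W-W',X\rangle$ and

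$$\beta^2\langle P',K^2\rangle=\langle W',XG^{-1}X\rangle+a\|X\|_G^2\le\langle W',X^2\rangle+a\|X\|_G^2.\qquad\square$$

The first inequality of (9) is the usual log-determinant bound (see Hazan et al., 2007).

**Lemma A.1.** *If $G_1=I$ and $\Gamma_t=G_{t+1}-G_t$ satisfies $0\preceq\Gamma_t\preceq I$, then both inequalities in (9) hold.*

*Proof.* Let $K=G_t^{-1/2}\Gamma_tG_t^{-1/2}$, so that $0\preceq K\preceq I$. Then

$$\operatorname{tr}K\le2\log\det(I+K)=2(\log\det G_{t+1}-\log\det G_t).$$

Also $I-(I+K)^{-1}\succeq K/2$. Conjugating by $G_t^{-1/2}$ gives $G_t^{-1}-G_{t+1}^{-1}\succeq\frac12G_t^{-1}\Gamma_tG_t^{-1}$. Take traces and sum over $t$. $\square$

## B. Deferred Proofs

*Proof of Lemma 4.1.* The matrix $C_{t-1}$ commutes with $Q_{t-1}$, and its increment is supported on the range of $Q_{t-1}$. So $C_t$ is block diagonal with respect to $P_{t-1}$ and $Q_{t-1}$. The first block is unchanged, and the second is at most $4\sigma^2I$. By induction, $P_t\succeq P_{t-1}$ and $C_t\preceq4\sigma^2I$. Since the $Q_t$ are non-increasing,

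$$u^\top C_tv=\sum_{s\le t}u^\top(R_s')^2v\qquad\text{for }u,v\text{ in the range of }Q_{t-1}. \tag{11}$$

Choose an orthonormal basis $u_1,\dots,u_\ell$ of the range of $P_T$, ordered by freezing times $t_1\le\dots\le t_\ell$. We take $u_i$ to be an eigenvector of $C_{t_i}$ that lies in the range of $Q_{t_i-1}$ and has eigenvalue above $2\sigma^2$.

(a) The bound on $\|Y_t\|$ is immediate. The rest follows from $Y_t^2\preceq Q_{t-1}(R_t')^2Q_{t-1}$.

(b) Let $\varepsilon=\operatorname{tr}(V^R-\sigma^2I)_+$. This is the maximum of $\langle\Pi,V^R-\sigma^2I\rangle$ over orthogonal projections $\Pi$. Let $\Pi_t$ be the spectral projection of $R_t^2$ onto $(\sigma^2,\infty)$, and let $\Pi$ project onto the sum of their ranges. Then

$$\varepsilon\ge\sum_t\big(\langle\Pi_t,R_t^2\rangle-\sigma^2\operatorname{rank}\Pi_t\big)=\sum_t\operatorname{tr}(R_t^2-\sigma^2I)_+ .$$

Since $x\le2(x-\sigma^2)$ for $x>2\sigma^2$, we get $\sum_t\|R_t-R_t'\|_F^2\le2\varepsilon$.

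By (11), $u_i^\top V^Ru_i>2\sigma^2$ for each $i$. Hence $\langle P_T,V^R\rangle\le2\langle P_T,V^R-\sigma^2I\rangle\le2\varepsilon$, and

$$\sum_t\|R_t'-Y_t\|_F^2\le2\sum_t\|P_{t-1}R_t'\|_F^2\le2\langle P_T,V^R\rangle\le4\varepsilon .$$

The triangle inequality gives the bound $(\sqrt2+2)^2\varepsilon\le12\varepsilon$.

(c) Now $R_t'=R_t$. Any $v$ in the span of $u_{i+1},\dots,u_\ell$ is orthogonal to $u_i$ and lies in the range of $Q_{t_i-1}$. By (11), and because $u_i$ is an eigenvector of $C_{t_i}$,

$$(u_i+v)^\top V^R(u_i+v)\ge(u_i+v)^\top C_{t_i}(u_i+v)\ge u_i^\top C_{t_i}u_i>2\sigma^2 .$$

Apply Gram–Schmidt to the vectors $(V^R)^{1/2}u_i$ in reverse order. It shows that the matrix $(u_i^\top V^Ru_k)_{i,k}$ has determinant at least $(2\sigma^2)^\ell$. By Cauchy interlacing, this determinant is at most the product of the $\ell$ largest eigenvalues of $V^R$. Therefore

$$2^\ell\le(1+\|V^R\|/\sigma^2)^{N^R(\sigma)}.$$

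Finally, $C_T$ is the direct sum of a block of dimension $\ell$ and, by (11), the compression of $V^R$ to the range of $Q_T$. Interlacing gives the last claim. $\square$

*Proof of Proposition 2.2.* Replace each $\lambda_i$ by $\min(\lambda_i,r^2)$, which leaves $\Lambda_r$ unchanged. We give three random sequences. In each, every loss has conditional mean zero, so the learner's expected loss is zero. In each, the experts can be numbered so that expert $i$ has variation at most $\lambda_i$. This implies the condition on the eigenvalues.

A *walk of variance $v$* consists of $m=\lfloor v\rfloor+1$ independent symmetric steps $\pm\sqrt{v/m}$. Its sum $S$ has $\mathbb ES^2=v$ and $\mathbb ES^4\le3v^2$. Hölder's inequality then gives $\mathbb E|S|\ge\sqrt{v/3}$.

**Sequence 1.** The losses of expert 1 form a walk of variance $\lambda_1$, and all other losses are 0. The expected regret against the best expert is at least $\frac12\sqrt{\lambda_1/3}$.

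**Sequence 2.** Let $\rho_i=\min(1,\sqrt{\lambda_i})$. For $i=n,\dots,2$, play one round with $i$ surviving experts. A uniformly random survivor receives loss $\rho_i(1-1/i)$ and is eliminated. The other survivors receive $-\rho_i/i$, and experts eliminated earlier receive 0.

The expert eliminated at stage $i$ has variation at most

$$\rho_i^2\Big((1-1/i)^2+\sum_{k>i}k^{-2}\Big)\le\rho_i^2\le\lambda_i .$$

The last survivor has variation at most $\rho_1^2$. By (4), its total gain is

$$\sum_{i\ge2}\frac{\rho_i}i\ge\int_0^1h(\sigma)\,d\sigma-\sqrt{\lambda_1}.$$

**Sequence 3.** Let $n_j=2^{2^j}$ for $j\ge0$, and $n_{-1}=1$. Let $J$ be the largest index with $n_J\le n$. Put $\nu_j=\lambda_{n_j}$ for $0\le j\le J$, $\nu_{J+1}=0$, and $v_j=\nu_j-\nu_{j+1}$.

Run a knock-out tournament with a fixed bracket among $n_J$ experts. Stage $j$, for $j=J,\dots,0$, reduces the field from $n_j$ to $n_{j-1}$ in $q_j\ge2^{j-1}$ halvings. In each match of stage $j$, one player's losses form a fresh walk of variance $v_j/q_j$, and the other player receives their negatives. The player with the smaller total in that match advances, with ties broken by bracket position. Experts not playing receive 0.

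An expert whose last stage is $j$ is one of the last $n_j$ players, and has variation at most $\sum_{i\ge j}v_i=\lambda_{n_j}$. So the required numbering exists.

Which match of a given halving supplies the champion depends only on later matches. It is therefore independent of the margins in that halving. The champion's expected gain is thus at least

$$\sum_j\sqrt{q_jv_j/3}\gtrsim\sum_j2^{j/2}\sqrt{v_j}\gtrsim\sum_j2^{j/2}\sqrt{\nu_j}.$$

The last step uses $\sqrt{\nu_j}\le\sum_{i\ge j}\sqrt{v_i}$ and a geometric sum.

If $n_j\le N(\sigma)<n_{j+1}$ for some $j\ge0$, then $h(\sigma)\le2^{j+1}$ and $\sigma<\sqrt{\nu_j}$. If $N(\sigma)=1$, then $h(\sigma)\le1$ and $\sigma<\sqrt{\lambda_1}$. Hence

$$\int_0^r\sqrt{h(\sigma)}\,d\sigma\lesssim\sqrt{\lambda_1}+\sum_j2^{j/2}\sqrt{\nu_j}.$$

It follows that one of the three sequences has expected regret $\gtrsim\Lambda_r$. Some realization of it has at least this regret. $\square$

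*Proof of Proposition 2.3.* Let $k=\lfloor(\log T)/12\rfloor$ and $m=\lfloor T/k\rfloor$. Give expert 1 independent random signs in $k$ blocks of $m$ rounds, and loss 0 afterwards.

By the Paley–Zygmund inequality and symmetry, each block has sum at most $-\sqrt m/2$ with probability at least $3/32>e^{-3}$. So with probability at least $T^{-1/4}$, expert 1 has total loss at most $-k\sqrt m/2$.

Suppose the regret against expert 1 never exceeds $k\sqrt m/4$. Then the learner's loss is at most $-k\sqrt m/4$ on this event, and at most $T^{1/4}$ always. Its expectation is zero, so

$$0\le T^{1/4}-\tfrac14T^{-1/4}k\sqrt m .$$

This fails for large $T$, because $k\sqrt m\gtrsim\sqrt{T\log T}$. Hence the regret against expert 1 exceeds $k\sqrt m/4$ on some sequence. $\square$
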